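# Error bounds of polynomials that are convex along rays from several centres

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how much convexity along rays a polynomial inequality needs in order to have a global error bound. A *centre* of a polynomial $f$ on $\mathbb R^n$ is a point from which $f$ is convex along every ray. We assume that the origin is a centre and that $f(0)<0$. We show that $n+1$ affinely independent centres give a Lipschitz global error bound, and that $n$ are enough in degree four. For $n\ge4$ and even $d\ge6$, we construct a polynomial of degree $d$ with $n$ affinely independent centres that has no Hölderian global error bound. For this polynomial, the factor $\|z\|$ in the radial error estimate cannot be replaced by $(1+\|z\|)^\theta$ with $\theta<1-(d/2-1)^{3-n}$. Finally, we find the exact number of centres that guarantees a Lipschitz, or a Hölderian, global error bound in every dimension and degree.

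**Keywords:** Convex-along-rays functions, Global error bound, Polynomial inequality, Slater condition

**2020 MSC:** 90C26, 90C31, 26B25, 14P10

## 1 Introduction

A *global error bound* for a function $f$ on $\mathbb R^n$ estimates the distance $d_S(z)$ from any point $z$ to the set $S=\{f\le0\}$ by means of the residual $f_+(z)=\max\{f(z),0\}$. Bornayoun and Mohebi [3] studied such bounds for convex-along-rays (CAR) functions. By [3, Theorem 3.3], if each function $t\mapsto f(tz)$ has an error bound with constant $\mu_z$, and $\|z\|\mu_z$ is bounded outside $S$, then $f$ has a Lipschitz global error bound. When $f(0)<0$, every ray has an error bound, and Robinson's argument [12] gives the *radial estimate*
$$d_S(z)\le \frac{\|z\|}{|f(0)|}\,f_+(z). \tag{1.1}$$
We ask how far the factor $\|z\|$ can be reduced if $f$ is also convex along the rays from other points, which we call centres.

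For general functions, even convexity does not remove this factor [10]. For convex polynomials it can be removed, by the work of Yang [13] and Li [11]. See [14] for recent local bounds for convex systems. For nonconvex polynomials, Hölderian global error bounds are characterized in [6, 7] by the behaviour of sequences at infinity. Dinh, Kurdyka and Pham [5] proved an inequality with the weight $\|z\|$ for $C^1$ semialgebraic functions, at levels that are not asymptotic critical values. They showed by a non-polynomial example that the exponent of this weight cannot be lowered. We know of no earlier work that relates error bounds to the number of centres.

Consider CAR polynomials on $\mathbb R^n$ with $f(0)<0$ and degree at most $d$, where $d$ is even. We prove that the least number of affinely independent centres, counting the origin, that guarantees a global error bound is as follows.

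| | Lipschitz | Hölderian |
|---|---|---|
| $n\le2$ or $d=2$ | $1$ | $1$ |
| $n\ge3,\ d=4$ | $n$ | $n$ |
| $n=3,\ d\ge6$ | $4$ | $3$ |
| $n\ge4,\ d\ge6$ | $n+1$ | $n+1$ |

Thus the Lipschitz bound for convex polynomials needs convexity only along the lines through the vertices of one simplex with a strictly feasible vertex. For $n\ge4$ and $d\ge6$, omitting one vertex loses almost everything. The best exponent of the weight in (1.1) is then $1-d^{-\Theta(n)}$, as it is for a single centre.

Section 2 collects definitions and known tools. Section 3 proves the error bounds. Section 4 contains the constructions, the proof of the table, and the estimates for the weight.

## 2 Preliminaries

Norms are Euclidean, and $\partial_v$ is the derivative in the direction $v$. The letters $c,C$ denote positive constants that may depend on the polynomials considered, but not on the point.

**Definition 2.1.** A point $a$ is a *centre* of a polynomial $f$ if $t\mapsto f(a+tv)$ is convex on $[0,\infty)$ for every $v\in\mathbb R^n$. Thus $f$ is CAR when $0$ is a centre.

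**Definition 2.2.** For $1\le r\le n+1$, the class $\mathcal C(n,d,r)$ consists of the polynomials $f$ on $\mathbb R^n$ of degree at most $d$ that satisfy $f(0)<0$ and have $r$ affinely independent centres, one of which is $0$.

No sign condition is imposed at the other centres. A nonaffine CAR polynomial has even degree, so we take $d\ge2$ even. For $f\in\mathcal C(n,d,1)$, the set $S$ is star-shaped about $0$. If $z\notin S$, then $tz\in S$ for $t=|f(0)|/(|f(0)|+f(z))$, which proves (1.1).

**Definition 2.3.** The function $f$ has a *Hölderian global error bound* if $d_S\le C(f_+^\alpha+f_+^\beta)$ on $\mathbb R^n$ for some $\alpha,\beta,C>0$. The bound is *Lipschitz* if $\alpha=\beta=1$.

**Theorem 2.1** ([6]; see [7, Theorem 2.1]). A polynomial $f$ with $S\ne\emptyset$ has no Hölderian global error bound if and only if there is a sequence outside $S$, tending to infinity, along which one of the following holds.

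(i) $f\to0$ and $d_S$ is bounded away from zero.

(ii) $f$ is bounded and $d_S\to\infty$.

The next lemma is a standard form of Ekeland's principle.

**Lemma 2.1.** Let $f$ be a polynomial, $S\neq\emptyset$ and $z\notin S$. There is a point $z'$ with
$$\|z'-z\|\le \tfrac12 d_S(z),\qquad 0<f(z')\le f(z),\qquad \|\nabla f(z')\|\le \frac{2f(z)}{d_S(z)}.$$

**Proof.** Put $\sigma=2f(z)/d_S(z)$. On the closed ball of radius $d_S(z)$ about $z$ we have $f\ge0$. Let $z'$ minimize $f+\sigma\|\cdot-z\|$ on this ball. Then $f(z')+\sigma\|z'-z\|\le f(z)$, which gives the first two assertions. In particular, $z'$ is interior to the ball, so $\|\nabla f(z')\|\le\sigma$. $\square$

We also use two groups of classical facts.

*Semialgebraic functions* [2]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function $\beta(s)$ is analytic and monotone for large $s$, and has a Puiseux expansion at infinity. In particular, $s\beta'(s)\to0$ if $\beta$ is bounded.

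*Bézout's inequality.* In $\mathbb C^n$, an irreducible component of codimension $j$ of a set defined by equations of degree at most $D$ has degree at most $D^j$. An irreducible variety of degree $e$ meets a quadric in at most $2e$ irreducible components.

## 3 Error bounds for CAR polynomials

Throughout this section, $f\in\mathcal C(n,d,1)$. Write
$$f=f(0)+\ell+P,\qquad P=P_2+\dots+P_d,\qquad N=1+P,$$
where $\ell$ is linear and $P_j$ is homogeneous of degree $j$. The polynomials $f$ and $P$ have the same centres.

**Lemma 3.1.** We have $P\ge0$ and $|P_j|\le CP$. Hence $P(tz)\le C_Tt^2P(z)$ for $|t|\le T$. Moreover,
$$\langle\nabla P(z),z\rangle\ge(1+c)P(z),\qquad \langle\nabla f(z),z\rangle\ge f(z)+cN(z). \tag{3.1}$$

**Proof.** The function $\varphi(t)=P(tz)$ is convex on $[0,1]$, and $\varphi(0)=\varphi'(0)=0$. So both $\varphi$ and
$$t\varphi'(t)-\varphi(t)=\sum_j(j-1)P_j(z)t^j$$
are nondecreasing on $[0,1]$ and vanish at $0$. Their supremum norms are therefore $P(z)$ and $\langle\nabla P(z),z\rangle-P(z)$. All norms on the univariate polynomials of degree at most $d$ are equivalent. Thus both quantities are comparable to $\sum_j|P_j(z)|$. This proves the assertions on $P$. Finally, $\langle\nabla f(z),z\rangle\ge f(z)+|f(0)|+cP(z)$. $\square$

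Call a sequence of points *critical* if $f\ge0$ and $\nabla f\to0$ along it. We suppress the index of the sequence. By (3.1), a critical sequence satisfies
$$\|z\|\to\infty,\qquad N(z)=o(\|z\|). \tag{3.2}$$
If there is no critical sequence, Lemma 2.1 gives a Lipschitz global error bound.

Let $V$ be a subspace spanned by centres. Let $W$ be the vector space of all polynomials $g$ such that $g/N$ is bounded on $\mathbb R^n$. This space is analogous to those used in Hörmander's comparison of differential operators [8, Chapter 10]. The following lemma shows what the additional centres contribute.

**Lemma 3.2.** (i) If $g\in W$, then $W$ contains the homogeneous components of $g$, and $\partial_vg\in W$ for all $v\in V$.

(ii) If $\lambda\in W$ is a linear form, then $\lambda^2\le CN$.

**Proof.** (i) Let $a$ be a centre. For $0\le t\le1$, convexity gives
$$0\le N(a+t(z-a))\le N(a)+N(z)\le CN(z).$$
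By equivalence of norms, $N(a+t(z-a))\le C_tN(z)$ for each real $t$. Hence $W$ is invariant under all homotheties about centres.

In particular, $g(t\,\cdot)\in W$ for all $t$, and interpolation in $t$ gives the homogeneous components. Since $a+2(z/2-a)=z-a$, we also have $g(\cdot-ta)\in W$ for $t=0,1,2,\dots$. Interpolation gives $\partial_ag\in W$, and such points $a$ span $V$.

(ii) Take $C_1\ge1$ in Lemma 3.1 and $t=(C_1N(z))^{-1/2}$. Then $N(tz)\le2$, so $t|\lambda(z)|\le C$. $\square$

Let $L=\{v:\partial_vP\equiv0\}$, and call $f$ *reduced* if $L=\{0\}$. If $\ell(v)\ne0$ for some $v\in L$, then $f(z+tv)=f(z)+t\ell(v)$, and $f$ has a Lipschitz global error bound. Otherwise, $f$ and $d_S$ factor through the orthogonal projection onto $L^\perp$. The restriction of $f$ to $L^\perp$ is reduced, centres project to centres, and the codimension of $V$ does not increase. It therefore suffices to consider reduced polynomials.

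The first step of the next proof parallels a known property of recession directions of convex polynomials; see [1].

**Lemma 3.3.** Let $f$ be reduced, let $V$ have codimension at most one, and put $Z=\{P=0\}$. Then one of the following holds.

(i) $Z=\{0\}$, and there is no critical sequence.

(ii) $V$ is a hyperplane and $Z$ is a nonzero subspace of $V$. Writing $z=(x,u,w)$ with $x\in V^\perp\cong\mathbb R$, $u\in V\cap Z^\perp$ and $w\in Z$, we have
$$P(0,u,w)=P(0,u,0),\qquad x^2+\|u\|^2\le CN(z). \tag{3.3}$$

**Proof.** If $Z=\{0\}$, then $P\ge c$ on the unit sphere. Lemma 3.1 gives $N\ge c\|z\|^2$, which excludes (3.2).

Now let $0\ne v\in Z$. By Lemma 3.1, $N(tv)=1$ for all $t$. For $b\in V$, Lemma 3.2 and Taylor's formula give $P(\cdot+b)\in W$. So the polynomial $t\mapsto P(b+tv)$ is bounded, hence constant. Thus $\partial_vP=0$ on $V+\mathbb Rv$. Since $f$ is reduced, $V$ is a hyperplane and $v\in V$. It follows that $Z=\{v\in V:\partial_vP=0\text{ on }V\}$. This is a subspace, and the equality in (3.3) holds.

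For $0\ne v\in Z$, the polynomial $\partial_vP\in W$ is nonzero and vanishes on $V$. Take a nonzero homogeneous component and differentiate it along $V$ as long as a nonzero result can be obtained. We arrive at a multiple of $x^j$, and $j\ge1$ because it vanishes on $V$. Since $|x|\le1+|x|^j$, we get $x\in W$.

If $v\in V\setminus Z$, choose $j$ with $P_j(v)\ne0$. The linear form $\partial_v^{j-1}P_j\in W$ takes the value $j!P_j(v)\neq0$ at $v$. Hence the common kernel of the linear forms in $W$ is contained in $Z$. So $W$ contains all coordinates of $u$, and Lemma 3.2(ii) completes the proof. $\square$

When $V=\mathbb R^n$, only alternative (i) is possible. This proves the first error bound.

**Theorem 3.1.** Every $f\in\mathcal C(n,d,n+1)$ has a Lipschitz global error bound.

In degree four, one centre can be omitted.

**Theorem 3.2.** Every $f\in\mathcal C(n,4,n)$ has a Lipschitz global error bound.

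**Proof.** We may assume that $f$ is reduced and that Lemma 3.3(ii) holds. We first find a normal form.

Since $P\ge0$ vanishes on $Z$, each monomial of $P$ has degree at least two in $(x,u)$, and thus at most two in $w$. For fixed $w$, the part of $P$ that is quadratic in $w$ is a nonnegative quadratic form in $(x,u)$. It vanishes for $x=0$ by (3.3), so it equals $x^2q(w)$ with $q\ge0$. If $q(v)=0$, then $P$ is affine and nonnegative on all lines parallel to $v$, so $v\in L=\{0\}$. After a linear change of $w$, we may take $q(w)=\|w\|^2$.

The part of $P$ that is linear in $w$ is divisible by $x$, again by (3.3). Completing the square gives
$$P=\|xw+A(x,u)\|^2+G(x,u),\qquad \deg A\le2,\quad \deg G\le4.$$
Minimizing over $w$ shows that $G\ge0$ for $x\ne0$, and hence everywhere. Write $A=A_0(u)+xb+xT(x,u)$, with $b$ constant and $T$ linear. Taking $w+T(x,u)$ as the new variable $w$, we obtain
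$$P=\|Y\|^2+G(x,u),\qquad Y=x(w+b)+A_0(u).$$
These linear changes preserve critical sequences and the inequalities in (3.1) and (3.3).

Suppose that there is a critical sequence. Along it, $|x|+\|u\|=O(\sqrt N)$ and $N=o(\|w\|)$. Hence
$$|x|\,\|w+b\|\le\|Y\|+\|A_0(u)\|=O(N)=o(\|w\|),$$
and so $x\to0$.

We claim that $\partial_xG=O(N)$. Write $G=G(0,u)+x\kappa(u)+\rho(x,u)$, where $\kappa$ is a cubic form and $\rho$ has degree at most two in $u$. The inequalities $G(\pm1,u)\ge0$ give
$$|\kappa(u)|\le G(0,u)+C(1+\|u\|^2).$$
For $|x|\le\frac12$, it follows that $G(x,u)\ge\frac12G(0,u)-C(1+\|u\|^2)$. Since $G\le N$, both $G(0,u)$ and $\kappa(u)$ are $O(N)$. Also $\partial_x\rho=O(1+\|u\|^2)$, which proves the claim.

Consequently,
$$x\partial_xP-\langle w,\nabla_wP\rangle=2x\langle Y,b\rangle+x\partial_xG=o(N).$$
Since $\nabla f\to0$, we also have $x\partial_xf=o(1)$, $x\partial_xP=o(1)$ and $\langle u,\nabla_uf\rangle=o(\sqrt N)$. Therefore
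$$\langle\nabla f(z),z\rangle-\ell(0,0,w)=x\partial_xf+\langle u,\nabla_uf\rangle+\langle w,\nabla_wP\rangle=o(N). \tag{3.4}$$
After passing to a subsequence, there are two cases.

Case 1: $N\to\infty$. The left side of (3.4) equals $\langle\nabla P(z),z\rangle+\ell(x,u,0)$. This is at least $P-O(\sqrt N)$, a contradiction.

Case 2: $N$ is bounded. Then $xY\to0$. Since $\nabla_wf=2xY+\nabla_w\ell\to0$, the form $\ell$ does not involve $w$. Now (3.4) contradicts (3.1). $\square$

**Example 3.1.** For $n\ge2$, consider $f(x,w)=x^2(1+\|w\|^2)-1$ on $\mathbb R\times\mathbb R^{n-1}$. The second derivative of $t\mapsto f(tx,a+tw)$ is
$$x^2\big(3\|a+2tw\|^2+2-\|a\|^2\big).$$
So $(0,a)$ is a centre for $\|a\|\le1$, and Theorem 3.2 applies. The set $S$ is not convex. On its unbounded boundary we have $\langle\nabla f(z),z\rangle\le4$, so the constants of the rays satisfy $\mu_{2z}\ge1/8$ there. Hence the condition of [3, Theorem 3.3] fails.

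To treat small dimensions, we need a lemma on the gradient at infinity.

**Lemma 3.4.** (i) No critical sequence stays within a bounded distance of a line.

(ii) $\|z\|\,\|\nabla f(z)\|\to\infty$ as $z\to\infty$ in $\{f\ge0\}$.

**Proof.** Let $\gamma(s)=O(s)$ be a semialgebraic curve in $\{f\ge0\}$ with $\nabla f(\gamma(s))\to0$ as $s\to\infty$. Put $F=f\circ\gamma$. By (3.1), $0\le F(s)=o(s)$. So $F(s)/s$ is eventually nonincreasing, that is, $sF'\le F$. Using (3.1) again, for large $s$ we obtain
$$\langle\nabla f(\gamma),\gamma-s\gamma'\rangle\ge F+c-sF'\ge c. \tag{3.5}$$

If (i) fails, minimize $\|\nabla f\|$ over the points of $\{f\ge0\}$ in each cross-section of a closed tube about the line. Semialgebraic selection gives a curve as above with $\gamma=se+\beta(s)$, where $e$ is constant and $\beta$ is bounded. Then $\gamma-s\gamma'=\beta-s\beta'$ is bounded, contrary to (3.5).

If (ii) fails, minimizing over spheres gives such a curve with $\gamma=s\beta(s)$, $\|\beta\|=1$ and $\nabla f(\gamma)=O(1/s)$. Then $\gamma-s\gamma'=-s^2\beta'=o(s)$, again contrary to (3.5). $\square$

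**Corollary 3.1.** If $n\le2$, every $f\in\mathcal C(n,d,1)$ has a Lipschitz global error bound.

**Proof.** In one variable $f$ is convex, and Theorem 3.1 applies. Let $f$ be reduced on $\mathbb R^2$, and suppose that there is a critical sequence. After a rotation and passage to a subsequence, $z=(x,w)$ with $w\to+\infty$ and $x=o(w)$.

Some $P_j$ depends on $w$. Let $x^iw^{j-i}$, with $i<j$, be its monomial of highest degree in $w$. Then $|x|^iw^{j-i}\le C|P_j(z)|=o(w)$. This forces $i>0$ and $x\to0$, contrary to Lemma 3.4(i). $\square$

**Theorem 3.3.** Every $f\in\mathcal C(3,d,3)$ has a Hölderian global error bound.

**Proof.** By Corollary 3.1, we may assume that $f$ is reduced on $\mathbb R^3$ and that Lemma 3.3(ii) holds. Suppose that the assertion fails. Theorem 2.1 and Lemma 2.1 give a critical sequence along which
$$f=O(1),\qquad d_S\ge c,\qquad f=o(d_S). \tag{3.6}$$
As before, $|x|+\|u\|=O(\sqrt N)$ and $N=o(\|w\|)$.

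Case 1: $\dim Z=1$. We have $\ell(z)=f(z)-f(0)-P(z)=o(|w|)$, so $\ell$ does not involve $w$. The same identity then gives $P=O(\sqrt N)$. Hence $N$, $x$ and $u$ are bounded, contrary to Lemma 3.4(i).

Case 2: $\dim Z=2$. Here $Z=V$ and $z=(x,w)$. The restriction of $f$ to $V$ is affine and negative at $0$, so it has a Lipschitz error bound on $V$. Since $f(0,w)\le f(z)+C|x|$, we get $d_S(z)\le C(|x|+f(z))$. By (3.6), $|x|$ is eventually bounded away from zero.

Put $\xi=w/x$ and $p=P(1,\cdot)$. Then $\|\xi\|\to\infty$, and Lemma 3.1 gives
$$p(\xi)\le CP(z)/x^2=o(\|\xi\|).$$
By Lemma 3.2, all derivatives of $p$ at $\xi$ are also $o(\|\xi\|)$. After a rotation and passage to a subsequence, $\xi=(s,t)$ with $s\to+\infty$ and $t=o(s)$.

The polynomial $p$ depends on $s$. Otherwise each $P_j(1,\cdot)$, being dominated by $Cp$, would be independent of $s$, and by homogeneity $f$ would not be reduced. As $p\ge0$, its degree in $s$ is at least two. Differentiating first in $s$ and then in $t$, we find a constant multiple of a derivative of $p$ of the form
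$$q(s,t)=(s+\beta(t))^2+\tau(t),$$
where $\beta$ and $\tau$ are polynomials. Along the sequence, $q$, $\partial_sq$ and $\partial_t^2q$ are $o(s)$.

The estimate for $\partial_sq$ gives $\beta(t)\sim-s$. Hence $|t|\to\infty$, the degree $k$ of $\beta$ is at least two, and $s$ is comparable to $|t|^k$. The estimate for $q$ gives $\tau(t)=o(s^2)$, so $\deg\tau<2k$. Therefore
$$\partial_t^2q=2\beta'^2+2(s+\beta)\beta''+\tau''=2\beta'^2+o(|t|^{2k-2})\ge c|t|^{2k-2}\ge cs.$$
This contradicts $\partial_t^2q=o(s)$. $\square$

## 4 Lower bounds on the number of centres

In this section, we show that none of the preceding theorems holds with fewer centres, apart from the exceptions already found. We begin with degree four.

**Example 4.1.** For $n\ge3$, consider
$$f(x,y,w,v)=(yw-x^2)^2+y^2+\|v\|^2-1,\qquad v\in\mathbb R^{n-3}.$$
Put $q=yw-x^2$. Along $t\mapsto(tx,ty,s+tw)$, the sum of the first two terms has second derivative
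$$3(2tq+sy)^2+(2-s^2)y^2.$$
So each $(0,0,s,v)$ with $|s|\le1$ is a centre, and $f\in\mathcal C(n,4,n-1)$.

At $z_R=(R,2,R^2/2,0)$ we have $f=3$. On $S$ we have $|y|\le1$ and $x^2\le|w|+1$. Hence $d_S(z_R)\ge R/10$ for large $R$, and $f$ has no Hölderian global error bound.

The following lemma produces polynomials with prescribed centres.

**Lemma 4.1.** Let $V$ be a subspace, and let $h_1,\dots,h_p$ be linearly independent homogeneous polynomials of positive degrees $d_1,\dots,d_p$. Suppose that $H=\operatorname{span}\{1,h_1,\dots,h_p\}$ is invariant under $\partial_v$ for all $v\in V$. Let $\tilde h_i\in H$ be sufficiently close to $h_i$, and let $a\in V$ be sufficiently close to $0$. If each $\tilde h_i$ is affine or vanishes at $a$, then $a$ is a centre of $\sum_i\tilde h_i^2$.

**Proof.** Put $G_i=\tilde h_i-\tilde h_i(a)$ and $G=(G_1,\dots,G_p)$. By the last hypothesis, $\sum_i\tilde h_i^2-\|G\|^2$ is affine.

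The $G_i$ form a basis of $\{h\in H:h(a)=0\}$. The operator $E=\langle z-a,\nabla\rangle$ maps $H$ into this subspace. So $EG=\Lambda G$ for a matrix $\Lambda$, which depends continuously on $a$ and the $\tilde h_i$. At $a=0$ and $\tilde h_i=h_i$, it equals $\operatorname{diag}(d_i)$. We have
$$(E^2-E)\|G\|^2=2\|\Lambda G\|^2+2\langle G,\Lambda^2G\rangle-2\langle G,\Lambda G\rangle.$$
For $\Lambda=\operatorname{diag}(d_i)$, this is the positive definite form $\sum_i2d_i(2d_i-1)G_i^2$. It remains positive definite for nearby $\Lambda$. At $z=a+tv$, the left side equals $t^2\frac{d^2}{dt^2}\|G(a+tv)\|^2$, so $a$ is a centre. $\square$

**Example 4.2.** On $\mathbb R^3$, consider
$$f=g^2+h^2+x^4+x^2-1,\qquad g=x(xy-w^2),\quad h=xw.$$
Lemma 4.1 applies to $g,h,x^2,x$ with $V=\{x=0\}$. Thus $f\in\mathcal C(3,6,3)$.

For $x>0$, any pair of values $(g,h)$ is attained by a suitable $(y,w)$. The equations $f=0$ and $\partial_xf=0$ read
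$$g^2+h^2+x^4+x^2=1,\qquad gh^2+x(2g^2+h^2+2x^4+x^2)=0.$$
At $x=0$ this system has the solution $(g,h)=(0,1)$, with an invertible Jacobian in $(g,h)$. So it has solutions tending to $(0,1)$ as $x\to0^+$. At the corresponding points,
$$\nabla f=(0,\ 2gx^2,\ -4gh+2hx)\to0.$$

By (3.1), the surface $\{f=0\}$ is smooth. Moving along its outer normals shows that an inequality $d_S\le\mu f_+$ forces $\|\nabla f\|\ge1/\mu$ on it. Hence $f$ has no Lipschitz global error bound.

We now give the main construction. It uses a chain of binomials, a familiar device for producing large Łojasiewicz exponents; see [9]. Here the chain is multiplied by a small variable $x$. This keeps its derivatives along $\{x=0\}$ bounded at the relevant points, so they can be added as Lemma 4.1 requires. One further term prevents these points from reaching $S$ by a short step to $\{x=0\}$.

**Theorem 4.1.** Let $n\ge4$ and $k\ge2$. There is a polynomial $f\in\mathcal C(n,2k+2,n)$ with the following properties.

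(i) $f+1$ is a sum of squares, and $f<0$ at each of the $n$ centres.

(ii) For all large $R$, there is a point $z_R$ with
$$R\le\|z_R\|\le CR,\qquad d_S(z_R)\ge1,\qquad 0<f(z_R)\le CR^{-1+k^{3-n}}.$$

In particular, no inequality $d_S\le\phi(f_+)$ holds on $\mathbb R^n$ with $\phi(t)\to0$ as $t\to0^+$.

**Proof.** Put $m=n-3$, and use the variables $x,y,w_0,\dots,w_m$. For $0\le\eta\le1$, define
$$p_1=w_0,\qquad p_j=w_0^{j-1}(w_0-\eta)\quad(2\le j\le k),$$
$$q=xy^{k-1}-p_k,\qquad g_i=x\,(w_{i-1}y^{k-1}-w_i^k)\quad(1\le i\le m).$$
Let $M$ range over all monomials of degree at most $k-1$ in $y,w_0,\dots,w_m$, including $1$. Set
$$f=q^2+\sum_{i=1}^mg_i^2+\delta^2\Big(\sum_M(xM)^2+\sum_{j=1}^{k-1}p_j^2\Big)-1.$$
This polynomial has degree $2k+2$.

*Choice of $\delta$.* For $R\ge7$, let $\bar z$ be the point with
$$\bar x=7^{k-1}(7-\eta)R^{1-k},\qquad \bar y=R,\qquad \bar w_i=R\,(7/R)^{k^{-i}}\quad(0\le i\le m).$$
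Then $\bar w_0=7$, and $q$ and all $g_i$ vanish at $\bar z$. Since $7\le\bar w_i\le R$, all $|xM|$ and $|p_j|$ are at most $7^k$ at $\bar z$. We can therefore fix $\delta\in(0,1)$ such that $\bar z\in S$ for all $R\ge7$ and all $\eta\in[0,1]$.

*Choice of $\eta$.* For $\eta=0$, the polynomials $q$, $g_i$, $\delta xM$ and $\delta p_j$ $(j<k)$ are homogeneous and linearly independent. Together with $1$, they span a space $H$ that is invariant under differentiation in $y,w_0,\dots,w_m$. For $\eta>0$ these polynomials still lie in $H$.

Let $e_y,e_{w_0},\dots,e_{w_m}$ be the coordinate vectors. Consider the $n$ affinely independent points
$$0,\quad \eta e_y,\quad \eta e_{w_0},\ \dots,\ \eta e_{w_m}$$
of $V=\{x=0\}$. All the listed polynomials, except possibly the linear one $\delta p_1$, vanish at these points. By Lemma 4.1, these points are centres for a small $\eta>0$, which we now fix. At each of them $f\le\delta^2\eta^2-1<0$. This proves (i).

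*An extremal point of $S$.* Let
$$K_R=\{z\in S:\ y=R,\ w_0\ge2\}.$$
This set contains $\bar z$. On $S$ we have $|q|\le1$, $|g_i|\le1$ and $|xM|\le1/\delta$. On $K_R$ we also have $p_k\ge2$, so
$$xR^{k-1}\ge1.$$
Taking $M=1$ and $M=w_i^{k-1}$ shows that $\|z\|\le CR$ on $K_R$. In particular, $K_R$ is compact. Dividing $g_i\ge-1$ by $xR^{k-1}$ gives
$$w_{i-1}\ge w_i^kR^{1-k}-1\qquad\text{on }K_R. \tag{4.1}$$

Let $z^*$ maximize $w_m$ on $K_R$, so that $w_m^*\ge\bar w_m$. We have $\bar w_{i-1}=\bar w_i^kR^{1-k}$, and $\bar w_i\to\infty$ as $R\to\infty$ for $i\ge1$. Downward induction in (4.1) gives $w_i^*\ge(1-o(1))\bar w_i$ for $1\le i\le m$, and then $w_0^*\ge6-o(1)$. Thus $w_0^*\ge5$ for large $R$.

*The point $z_R$.* Let $T_\lambda$ fix $x$ and $y$ and multiply each $w_i$ by $\lambda^{k^{m-i}}$. Define
$$\lambda=1+2/\bar w_m,\qquad z_R=(1+1/R)\,T_\lambda z^*.$$
The $y$-coordinate of $z_R$ is $R+1$, and $R\le\|z_R\|\le CR$.

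The quantities $g_i$, $xM$ and $w_0$ are bounded on $S$, and $f$ is a fixed polynomial in them. Each is homogeneous, and $T_\lambda$ multiplies each by a fixed power of $\lambda$. For instance, $g_i\circ T_\lambda=\lambda^{k^{m-i+1}}g_i$. So each changes by $O(1/\bar w_m)$ from $z^*$ to $z_R$. Hence
$$f(z_R)\le f(z^*)+C/\bar w_m\le CR^{-1+k^{-m}}.$$

Suppose that some $z'\in S$ satisfies $\|z'-z_R\|<1$. Then $R<y'<R+2$ and $w_0'\ge4$. Moreover,
$$w_m'>\lambda w_m^*-1\ge(1+1/\bar w_m)\,w_m^*.$$
Since $S$ is star-shaped, $z''=(R/y')z'$ lies in $S$, and hence in $K_R$. For large $R$ we have $\bar w_m<R/2$, and so
$$w_m''>\frac{1+1/\bar w_m}{1+2/R}\,w_m^*>w_m^*.$$
This contradicts the choice of $z^*$. Thus $d_S(z_R)\ge1$, and in particular $f(z_R)>0$. $\square$

We can now prove the classification.

**Theorem 4.2.** Let $d\ge2$ be even. The least $r$ for which every $f\in\mathcal C(n,d,r)$ has a Lipschitz global error bound is
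$$\begin{cases}1,& n\le2\ \text{ or }\ d=2,\\ n,& n\ge3,\ d=4,\\ n+1,& n\ge3,\ d\ge6.\end{cases}$$
For Hölderian global error bounds the least $r$ is the same, except that it equals $3$ when $n=3$ and $d\ge6$.

**Proof.** A CAR quadratic is convex, so Theorem 3.1 covers $d=2$. The other upper bounds are Corollary 3.1 and Theorems 3.1–3.3. The classes increase with $d$ and decrease with $r$. For $n\ge3$ and $d\ge4$, Example 4.1 shows that both numbers are at least $n$. Example 4.2 settles the Lipschitz case for $n=3$ and $d\ge6$. Theorem 4.1 settles both cases for $n\ge4$ and $d\ge6$. $\square$

Theorem 4.1 leaves room only for an exponentially small improvement of the exponent in (1.1). The next theorem shows that such an improvement always exists. Its degree count follows the method of D'Acunto and Kurdyka [4].

**Theorem 4.3.** Let $f\in\mathcal C(n,d,1)$ and $\varepsilon=\frac12(3d-3)^{1-n}$. Then
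$$d_S(z)\le C(1+\|z\|)^{1-\varepsilon}f_+(z)\qquad\text{for all }z\in\mathbb R^n.$$

**Proof.** We may assume that $S\ne\mathbb R^n$. Then $\{f\ge0\}$ meets every large sphere about $0$. Put $G=\sum_i(\partial_if)^2$. Choose a semialgebraic curve $\gamma(\sigma)$ that minimizes $G$ on $\{f\ge0,\ \|z\|^2=\sigma\}$. For large $\sigma$ it is analytic, and either $f\circ\gamma>0$ or $f\circ\gamma=0$ throughout. By the multiplier rule, $\gamma$ lies, respectively, in the complex algebraic set
$$\{\operatorname{rank}(z,\nabla G)\le1\}\qquad\text{or}\qquad\{f=0,\ \operatorname{rank}(z,\nabla G,\nabla f)\le2\}.$$
Both sets are defined by equations of degree at most $3d-3$. Let $\Gamma$ be an irreducible component containing $\gamma$. It has positive dimension, so $\deg\Gamma\le(3d-3)^{n-1}$.

By (3.1), $\nabla f\ne0$ on $\gamma$, and hence at a generic point of $\Gamma$. The rank conditions show that $\Phi=(\sum_iz_i^2,\,G)$, restricted to $\Gamma$, has generic rank at most one. So the closure of $\Phi(\Gamma)$ is an irreducible plane curve $\Delta$, whose first coordinate is nonconstant.

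The set $\Gamma\cap\{\sum_iz_i^2=\sigma\}$ has at most $2\deg\Gamma$ irreducible components. The map $\Phi$ is constant on each, because $\Delta$ has finitely many points over $\sigma$. Taking $\sigma$ generic, we see that the equation of $\Delta$ has degree at most $2\deg\Gamma\le1/\varepsilon$ in its second variable.

By Puiseux's theorem, $G(\gamma(\sigma))\sim c\sigma^\nu$, where $\nu$ is rational with denominator at most $1/\varepsilon$. Lemma 3.4(ii) gives $\nu>-1$, so $\nu\ge-1+\varepsilon$. Since $\nabla f$ has no zero in $\{f\ge0\}$, we obtain
$$\|\nabla f(z)\|\ge c(1+\|z\|)^{-1+\varepsilon}\qquad\text{whenever }f(z)\ge0.$$
For $z\notin S$, apply this at the point $z'$ of Lemma 2.1. Since $0\in S$, we have $\|z'\|\le\frac32\|z\|$, and the assertion follows. $\square$

Let $\theta(n,d,r)$ be the infimum of the numbers $\theta\ge0$ such that every $f\in\mathcal C(n,d,r)$ satisfies $d_S(z)\le C_f(1+\|z\|)^\theta f_+(z)$ on $\mathbb R^n$.

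**Corollary 4.1.** Let $n\ge4$ and let $d\ge6$ be even. Then $\theta(n,d,n+1)=0$, whereas for $1\le r\le n$,
$$1-\frac1{(d/2-1)^{n-3}}\ \le\ \theta(n,d,r)\ \le\ 1-\frac1{2(3d-3)^{n-1}}.$$

**Proof.** Apply Theorem 3.1, Theorem 4.1 with $k=d/2-1$, and Theorem 4.3. $\square$

The exact value of $\theta(n,d,r)$ between these two bounds is not determined here.
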